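# Attaining the Precision Matrix Shrinkage Oracle under Smooth Convex and Geodesically Convex Losses for Data with Bounded Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear shrinkage of a large precision matrix is usually derived for losses that separate over the sample eigenvectors, and for data that obey the Marčenko–Pastur equation. We remove both restrictions. The observations are i.i.d. with mean zero, the dimension is comparable to the sample size, and the covariance matrix $\Sigma$ is bounded away from zero. Unit linear combinations of the coordinates have bounded fourth moments, and the dependence among coordinates is otherwise arbitrary.

For every smooth convex or geodesically convex trace loss, we construct a rotation-equivariant estimator whose risk is asymptotically no larger than that of an oracle, uniformly over these distributions. The oracle knows $\Sigma$. It may choose any matrix that has spectrum in a given compact interval, nearly commutes with the sample covariance matrix, and is scalar on the sample eigenvalues below an arbitrarily small fixed threshold.

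If small positive sample eigenvalues are rare, the usual unrestricted eigenvalue oracle is matched under the Stein, geodesic and Rényi losses, and under the quadratic loss left open by Ito and Kubokawa (2015). Under the quadratic loss, no function of the sample covariance matrix alone can do this when the dimension equals the sample size. No convergence rate is claimed.

*Key words and phrases:* Geodesic convexity, large-dimensional asymptotics, nonlinear shrinkage, oracle inequality, precision matrix, quadratic loss, rotation-equivariant estimators.

## 1 Introduction

When the dimension $p$ is comparable to the sample size $N$ and the covariance matrix $\Sigma$ has no known structure, a standard way to estimate $\Sigma^{-1}$ is to keep the eigenvectors $u_i$ of the sample covariance matrix $S$ and replace its eigenvalues. The benchmark for such methods is the oracle that knows $\Sigma$ and chooses the best matrix $\Omega=\sum_i a_iu_iu_i^{\mathrm T}$. Ledoit and Péché (2011) and Ledoit and Wolf (2012) showed how random matrix theory leads to estimators of this oracle. Ito and Kubokawa (2015) followed that route for the loss

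$$L_F=p^{-1}\|\Omega\Sigma-I_p\|_F^2,$$

and compared the result with a linear ridge estimator.

This theory has two limitations. The first concerns the loss. Under $L_F$, the best $a_i$ is $u_i^{\mathrm T}\Sigma u_i/u_i^{\mathrm T}\Sigma^2u_i$, so there is one scalar problem for each eigenvector. The losses treated by Ledoit and Wolf (2021), Ding, Li and Yang (2024) and Bodnar, Derumigny and Parolya (2026) reduce in the same way to diagonal overlaps. The quadratic loss

$$L_Q=p^{-1}\mathrm{tr}\,[(\Omega\Sigma-I_p)^2]$$

does not, because it couples all the $a_i$ through the off-diagonal overlaps $u_i^{\mathrm T}\Sigma u_j$. For this reason Ito and Kubokawa (2015, Section 5) left nonlinear shrinkage under $L_Q$ as an open problem. Donoho, Gavish and Johnstone (2018) handled many non-separable losses in the spiked model. Robinson and Latimer (2025) solved a limiting variational problem that contains $\mathrm{tr}\,[(\Omega\Sigma)^2]$, for independent sub-Gaussian coordinates, $p<N$ and a regular spectrum.

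The second limitation concerns the distribution. Ito and Kubokawa assume only uncorrelated standardized coordinates with fourth moments. The overlap results they invoke require independent coordinates, as do the finer results of Lin and Pan (2024). Independence can be relaxed to concentration of quadratic forms (Fan, Ma, Paquette and Wang, 2026), but that already excludes scale mixtures of normal distributions. The data-splitting estimators of Abadir, Distaso and Žikeš (2014) and Lam (2016) can be computed for any distribution. They estimate the oracle of a subsample, and the comparison with the full sample again needs a model.

In this paper, we show that the oracle can be matched without either restriction. Theorem 2 covers every smooth convex or geodesically convex trace loss and needs only a fourth-moment bound on linear combinations, with $\Sigma$ bounded away from zero and $p$ comparable to $N$. Its oracle works in a compact interval and pools the sample eigenvalues near zero. In other respects it is stronger than the usual one, since it may use any matrix that nearly commutes with $S$. If small positive sample eigenvalues are rare, Corollary 1 gives the usual oracle for $L_Q$, $L_F$ and several invariant losses.

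We never compute the oracle. By convexity, it can be replaced by a matrix on which no single observation has much influence. Theorem 1 shows that any such matrix that nearly commutes with $S$ has a rigid form: *each observation, restricted to a narrow window of the positive sample spectrum, is nearly one of its eigenvectors.* It therefore suffices to attach one coefficient to each pair of a window and an observation. These coefficients can be learned from a vanishing fraction of the data.

Several tools are borrowed. Theorem 1 was suggested by the principle that conserved quantities commute with the scattering matrix (for scattering theory, see Kato, 1976, Chapter X). Lemma 1 adapts the Perron–Frobenius argument of Ajanki, Erdős and Krüger (2017). Averaging over random subsamples is a form of the noise operator (O'Donnell, 2014). The estimation of polynomials in $\Sigma$ follows the idea of Kong and Valiant (2017), and the iteration is the online gradient method of Zinkevich (2003).

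Section 2 gives the assumptions and the benchmark. Section 3 presents the estimator and the two theorems. Section 4 treats specific losses and shows that $S$ alone is insufficient. Section 5 contains concluding remarks, and the proofs are in the Appendix.

## 2 Basic Framework

### 2.1 Assumptions on the distribution

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. Fix $K>1$.

**(A1)** $K^{-1}\le p/N\le K$.

**(A2)** The observations $y_1,\dots,y_N\in\mathbb R^p$ are i.i.d. with mean zero and covariance matrix $\Sigma$, and $E(v^{\mathrm T}y_1)^4\le K^2$ for every unit vector $v$.

**(A3)** $\Sigma\ge K^{-1}I_p$.

Note that (A2) implies $\Sigma\le KI_p$. The case $p=N$ is allowed, and no limiting spectral distribution is assumed. Let $\mathcal P_N$ be the set of all dimensions and distributions that satisfy (A1)–(A3).

Put $x_k=y_k/\sqrt N$ and $S=\sum_kx_kx_k^{\mathrm T}$, with eigenvalues $\ell_i$ and eigenvectors $u_i$. Let $P_\tau$ be the spectral projection of $S$ on $[0,\tau]$, and let $\nu_\tau=p^{-1}\#\{i:0<\ell_i\le\tau\}$. The next condition, on a sequence of distributions, is needed only in Corollary 1.

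**(A4)** $\lim_{\tau\downarrow0}\limsup_{N\to\infty}E\nu_\tau=0$.

**Proposition 1.** *Under* (A1), *condition* (A4) *holds if*

$$\lim_{t\downarrow0}\limsup_{N\to\infty}\sup_H\ \Pr(y_1^{\mathrm T}Hy_1\le t\,\mathrm{tr}H)=0,\tag{2.1}$$

*where $H$ ranges over matrices with $0\le H\le I_p$ and $\mathrm{tr}H\ge\sqrt N$. Under* (A2) *and* (A3), *condition* (2.1) *holds if the unit linear combinations $v^{\mathrm T}y_1$ have uniformly bounded densities, or if $\Sigma^{-1/2}y_1$ has independent coordinates.*

### 2.2 Setup of the problem

It is convenient to estimate a transform $\Theta$ of the precision matrix, such as $\Theta=\Omega$, $\Omega^{-1}$ or $\log\Omega$. Fix an interval $[\theta_0,\theta_1]$, and let $\mathcal T_p$ be the set of real symmetric $p\times p$ matrices with spectrum in it.

A matrix-valued function of $\Theta\in\mathcal T_p$ and $K^{-1}I_p\le\Sigma\le KI_p$ is called *regular* if it is a limit of real noncommutative polynomials in $(\Theta,\Sigma)$, in operator norm and uniformly in $p$, $\Theta$ and $\Sigma$. Regular functions are bounded. They are closed under sums and products and, by the Weierstrass theorem, under continuous functions of a symmetric matrix. By a smooth convex or geodesically convex trace loss we mean one that satisfies the following conditions.

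**(L1)** $L(\Theta,\Sigma)=p^{-1}\mathrm{tr}\,F(\Theta,\Sigma)$ for a regular function $F$.

**(L2)** There is a symmetric regular function $\nabla$ such that, for all $\Theta,\Theta'\in\mathcal T_p$,

$$L(\Theta',\Sigma)\ge L(\Theta,\Sigma)+p^{-1}\mathrm{tr}\,[\nabla(\Theta,\Sigma)D(\Theta,\Theta')].\tag{2.2}$$

Here either $D(\Theta,\Theta')=\Theta'-\Theta$ throughout (the convex case), or $D(\Theta,\Theta')=\log(e^{-\Theta/2}e^{\Theta'}e^{-\Theta/2})$ throughout (the geodesic case).

We usually omit the argument $\Sigma$. For $\omega\ge0$ and $\tau>0$, the benchmark is the random variable

$$L^*(\omega,\tau)=\min\bigl\{L(\Theta):\ \Theta\in\mathcal T_p,\ \|[\Theta,S]\|_F^2\le\omega p,\ \Theta P_\tau=cP_\tau\text{ for some }c\bigr\}.\tag{2.3}$$

For $\omega=0$, this is the eigenvalue oracle with a common coefficient on the eigenvalues in $[0,\tau]$. For $\omega>0$, the oracle may also choose new eigenvectors within spectral windows of width of order $\sqrt\omega$.

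An estimator is rotation-equivariant if replacing every $y_k$ by $Oy_k$, with $O$ orthogonal, replaces $\widehat\Theta$ by $O\widehat\Theta O^{\mathrm T}$. Such an estimator must be scalar on the null space of $S$, but it need not be a function of $S$.

## 3 Shrinkage Estimation under a General Loss

### 3.1 Coefficients attached to windows and observations

Fix a width $\eta>0$. For $j=0,1,2,\dots$, let

$$w_j(\ell)=\cos\{\tfrac\pi2(\ell/\eta-j)\}\quad\text{if }|\ell/\eta-j|\le1,$$

and $w_j(\ell)=0$ otherwise. Then $\sum_jw_j^2=1$ on $[0,\infty)$. With $S^+$ the Moore–Penrose inverse, define

$$\Pi_0=w_0(S)^2,\qquad \xi_{jk}=w_j(S)(S^+)^{1/2}x_k,\qquad \Pi_{jk}=\xi_{jk}\xi_{jk}^{\mathrm T}\quad(j\ge1).$$

Since $\sum_k\Pi_{jk}=w_j(S)^2$, these matrices sum to $I_p$. Denote the nonzero ones by $\Pi_\alpha$, and consider the family

$$\Theta(a)=\sum_\alpha a_\alpha\Pi_\alpha,\qquad a_\alpha\in[\theta_0,\theta_1].\tag{3.1}$$

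Every member lies in $\mathcal T_p$. If $a_{jk}$ does not depend on $k$, then $\Theta(a)$ is an ordinary nonlinear shrinkage estimator.

Let $W$ be a real symmetric matrix that depends measurably on the data, and let $E_k$ denote expectation over $y_k$ alone. We measure the failure of $W$ to commute with $S$, and its sensitivity to single observations, by

$$\mathcal E_\eta(W)=\frac1NE\sum_{i,l}(u_i^{\mathrm T}Wu_l)^2\min\Bigl\{1,\frac{(\ell_i-\ell_l)^2}{\eta^2}\Bigr\},\qquad \mathcal I(W)=\frac1N\sum_kE\|W-E_kW\|_F^2 .$$

**Theorem 1.** *Assume* (A2), *$p\le KN$ and $\|W\|\le b$. Let $0<\tau\le1$, $0<\eta\le\tau/2$ and $T\ge2$. For $N\ge N_0(K,\eta,T)$,*

$$\frac1NE\sum_{j\ge\tau/\eta}\sum_k\min_{c\in\mathbb R}\|(W-cI_p)\xi_{jk}\|^2\le\frac C\tau\Bigl[T^{14}\bigl\{\mathcal E_\eta(W)^{1/2}+\eta^{1/4}\mathcal I(W)\bigr\}+\frac1T\Bigr],$$

*where $C$ depends only on $K$ and $b$.*

### 3.2 Choice of the coefficients and the oracle inequality

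Given an integer $J$, choose polynomials $F_J$ and $\nabla_J$ that approximate $F$ and $\nabla$ within $1/J$. Let $r=r_J\ge1$ bound their degrees in $\Sigma$, and put $m=\lfloor N/\log N\rfloor$. Reserve the last $(J+1)rm$ observations and divide them into $J+1$ batches, each made of $r$ blocks of size $m$. Let $n=N-(J+1)rm$.

For a polynomial $Q(\Theta,\Sigma)$, define $\widehat Q^{(t)}(\Theta)$ by replacing the $l$th occurrence of $\Sigma$ in each monomial with the uncentered sample covariance matrix of block $l$ of batch $t$. For example, the gradient $2(\Sigma\Omega\Sigma-\Sigma)$ of $L_Q$ becomes $2(\widehat\Sigma_1\Omega\widehat\Sigma_2-\widehat\Sigma_1)$.

The estimator is computed in three steps.

**[1]** For each $\eta\in\{2^{-1},\dots,2^{-J}\}$, construct the matrices $\Pi_\alpha$ from $x_1,\dots,x_n$ and $S'=\sum_{k\le n}x_kx_k^{\mathrm T}$.

**[2]** For each $\eta$, start from $a^{(1)}_\alpha=\theta_0$. For $t=1,\dots,J$, put $\Theta_t=\Theta(a^{(t)})$ and

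$$\hat g_\alpha^{(t)}=\frac{\mathrm{tr}\,[\Pi_\alpha\widehat\nabla_J^{(t)}(\Theta_t)]}{\mathrm{tr}\,\Pi_\alpha},\qquad a_\alpha^{(t+1)}=\min\bigl\{\theta_1,\max\{\theta_0,\ a_\alpha^{(t)}-J^{-1/2}\hat g_\alpha^{(t)}\}\bigr\}.$$

**[3]** Among the $J^2$ matrices $\Theta_t$ so obtained, let $\widehat\Theta$ be the first that minimizes $\mathrm{tr}\,\widehat F_J^{(J+1)}$.

We let $J=J_N\to\infty$ so slowly that

$$Jr_J/\log N\to0\quad\text{and}\quad J^2\sigma_{J,N}\to0,\tag{3.2}$$

where $\sigma_{J,N}=C_J(\log N)^{(r_J+1)/2}N^{-1/2}$ is the error bound of Lemma 2 below. This choice depends only on $K$, the loss and the interval. The estimator is rotation-equivariant.

**Theorem 2.** *Assume* (L1), (L2) *and* (3.2). *For every $\tau>0$,*

$$\lim_{\omega\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\mathcal P_N}\ \bigl\{E\,L(\widehat\Theta)-E\,L^*(\omega,\tau)\bigr\}\le0 .$$

The oracle here uses all $N$ observations, and its coefficients need not vary smoothly with the eigenvalues. The estimator does not depend on $\omega$ or $\tau$.

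## 4 Examples and a Lower Bound

### 4.1 Loss functions

The following losses satisfy (L1) and (L2).

**[1] Quadratic losses.** With $\Theta=\Omega$, the losses $L_F$ and $L_Q$ are convex. Their gradients are $\Omega\Sigma^2+\Sigma^2\Omega-2\Sigma$ and $2(\Sigma\Omega\Sigma-\Sigma)$, respectively.

**[2] Convex trace functions.** Let $L=p^{-1}\mathrm{tr}\,\psi(X)$ with $X=g_1(\Sigma)\Theta g_1(\Sigma)+g_2(\Sigma)$. Here $g_1,g_2$ are continuous, and $\psi$ is convex and $C^1$ on a compact interval containing all possible spectra of $X$. Klein's inequality gives (2.2) with $\nabla=g_1(\Sigma)\psi'(X)g_1(\Sigma)$. Sums of such losses include the squared Frobenius distances between $\Omega$ and $\Sigma^{-1}$, between their inverses and between their logarithms. They also include the squared Bures–Wasserstein distance, with $\Theta=\Omega^{-1}$.

**[3] Invariant losses.** Let $L=p^{-1}\mathrm{tr}\,\psi(\Omega^{1/2}\Sigma\Omega^{1/2})$, where $t\mapsto\psi(e^t)$ is convex and $C^1$, and take $\Theta=\log\Omega$. Along a geodesic $\Omega_t=\Omega^{1/2}e^{tD}\Omega^{1/2}$, the ordered logarithmic eigenvalues of $\Omega_t\Sigma$ are majorized by the linear interpolation of their endpoint values (Ando and Hiai, 1994). Hence $L$ is convex in $t$. Differentiation at $t=0$ gives the geodesic case of (2.2), with $\nabla=\tilde\psi(\Omega^{1/2}\Sigma\Omega^{1/2})$ and $\tilde\psi(x)=x\psi'(x)$. Examples are

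$$x-\log x-1,\qquad x^{-1}+\log x-1,\qquad(\log x)^2,\qquad\log(1-s+sx)-s\log x\quad(0<s<1).\tag{4.1}$$

These give the two Stein losses, the geodesic loss and the Rényi losses.

Let $L^{or}$ be the infimum of the loss over all positive definite $\Omega$ that commute with $S$ and are scalar on its null space. This is the usual eigenvalue oracle, with no interval and no threshold.

**Corollary 1.** *Let $L$ be $L_Q$, $L_F$ or one of the losses in* (4.1). *There is a rotation-equivariant, positive semidefinite estimator $\widehat\Omega$, depending only on $L$ and $K$, such that*

$$\limsup_{N\to\infty}E\,[L(\widehat\Omega)-L^{or}]\le0$$

*for every sequence of distributions satisfying* (A1)–(A4).

### 4.2 The sample covariance matrix is not enough

Ridge, linear ridge and Ledoit–Wolf type estimators with coefficients computed from the sample eigenvalues are all functions of $S$. No estimator of that kind can replace ours.

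**Proposition 2.** *Let $K\ge3$ and $p=N$, and let $L$ be $L_Q$ or $L_F$. For every symmetric estimator $\Omega(S)$, there is a normal distribution or a scale mixture of two normal distributions, satisfying* (A2) *and* (A3), *under which $E[L(\Omega(S))-L^{or}]\ge1/900$.*

These distributions have uniformly bounded marginal densities, so Corollary 1 applies to them.

## 5 Concluding Remarks

Under a fourth-moment condition, the shrinkage oracle (2.3) can be matched for all losses satisfying (L1) and (L2), whether or not they separate. In particular, under (A4), the quadratic loss can be handled without any asymptotic formula for the off-diagonal overlaps.

The matrix $\Sigma$ enters the proof only through the loss and Lemma 2. Theorem 2 therefore remains true if $x_k$ is replaced by $g(\|y_k\|)x_k$, for a known measurable $g$ with $|g|\le1$, both in the benchmark and in step [1]. It thus also covers oracles that use the eigenvectors of a robustly reweighted covariance matrix.

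Several questions remain. The proof chooses a scale by a pigeonhole argument and gives no useful rate, and we report no numerical evidence. The mean is assumed known. We do not know whether (A4) can be dropped from Corollary 1. Operator-norm losses are not covered.

## A Appendix

In Section A.1, constants $C$ depend only on $K$ and $b$. Elsewhere they may depend on $K$, the loss and the interval. Scalars added to matrices mean multiples of $I_p$. For fixed complex $u$ and $H$ and any index set $B$, (A2) and $p\le KN$ give

$$E|u^{\mathrm T}x_k|^4\le\frac{K^2\|u\|^4}{N^2},\quad E\|Hx_k\|^2\le\frac KN\|H\|_F^2,\quad E\|x_k\|^4\le C,\quad E\Bigl\|\sum_{k\in B}x_kx_k^{\mathrm T}\Bigr\|_F^2\le C|B|.\tag{A.1}$$

### A.1 Proof of Theorem 1

Let $z=\lambda+i\eta$ with $0\le\lambda\le T+1$. Put $G=(S-z)^{-1}$, $G_k=(S-x_kx_k^{\mathrm T}-z)^{-1}$ and

$$f_k=1-x_k^{\mathrm T}Gx_k=(1+x_k^{\mathrm T}G_kx_k)^{-1}.$$

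We have

$$Gx_k=f_kG_kx_k,\qquad G_k-G=Gx_kx_k^{\mathrm T}G_k,\qquad|f_k|\le|z|/\eta.\tag{A.2}$$

The last bound holds because $\Im\{z(1+x_k^{\mathrm T}G_kx_k)\}\ge\eta$.

**Lemma 1.** *For $N\ge N_0(K,\eta,T)$, we have $E|f_k|^2\le C$, where $C$ does not depend on $\eta$, $T$ or $\lambda$.*

*Proof.* In this proof, $O(\cdot)$ may depend on $K$, $\eta$ and $T$. Write $x=x_1$, and let $x'$ be an independent copy. Define

$$\mathcal G=EG_1,\qquad q(x)=x^{\mathrm T}\mathcal Gx,\qquad\varphi=(1+q)^{-1},\qquad\rho=\Im q.$$

Then $|\varphi|\le|z|/\eta$, $\Im\varphi=-|\varphi|^2\rho$, and $\rho>0$ for $x\ne0$.

Given $x$, removing one further observation changes $x^{\mathrm T}G_1x$ by a quantity with mean square $O(N^{-2})\|x\|^4$, by (A.1) and (A.2). The Efron–Stein inequality therefore gives $E|x^{\mathrm T}(G_1-\mathcal G)x|^2=O(N^{-1})$. Hence

$$E|f_1-\varphi(x)|^2=O(N^{-1}).\tag{A.3}$$

Next, $I_p+zEG=E[SG]=NE[f_1xx^{\mathrm T}G_1]$. By (A.1), (A.3) and the Cauchy–Schwarz inequality, replacing $f_1$ by $\varphi(x)$ changes the right side by $O(N^{-1/2})$ in operator norm. Also $\|EG-\mathcal G\|=O(N^{-1})$. With $\Gamma=NE[\varphi xx^{\mathrm T}]$, we obtain

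$$\|(\Gamma-z)\mathcal G-I_p\|=O(N^{-1/2}).$$

Since $\|\Gamma\|=O(1)$, this implies $\|x\|=O(\|\mathcal Gx\|)$ for large $N$.

Now multiply by $(\mathcal Gx)^*$ on the left and by $x$ on the right, and take imaginary parts. With $\kappa(x,x')=N|x^{\mathrm T}\mathcal Gx'|^2$ and primes denoting evaluation at $x'$, we get, for large $N$,

$$\rho(x)=E'[\kappa|\varphi'|^2\rho']+\eta\|\mathcal Gx\|^2+O(N^{-1/2})\|x\|^2\ \ge\ E'[\kappa|\varphi'|^2\rho'].$$

Put $g=|1-\varphi|=|\varphi q|$. For $x,x'\neq0$, we have

$$2gg'|\varphi\varphi'|\le g^2|\varphi'|^2\rho'/\rho+g'^2|\varphi|^2\rho/\rho'.$$

By the symmetry of $\kappa$, it follows that $E[gg'|\varphi\varphi'|\kappa]\le Eg^2$. In terms of $H=NE[g|\varphi|xx^{\mathrm T}]$ and $X=H^{1/2}\mathcal GH^{1/2}$, this says $\|X\|_F^2\le NEg^2$.

Almost surely on $\{g>0\}$, we can write $x=H^{1/2}v$ with $v=(H^+)^{1/2}x$, and $NE[g|\varphi|vv^{\mathrm T}]\le I_p$. The singular value decomposition of $X$ and the Cauchy–Schwarz inequality give

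$$NEg^2=NE\bigl[g|\varphi|\,|v^{\mathrm T}Xv|\bigr]\le\mathrm{tr}\,(X^*X)^{1/2}\le\sqrt p\,\|X\|_F\le(pNEg^2)^{1/2}.$$

Thus $E|1-\varphi|^2\le p/N$, and (A.3) completes the proof. □

**Step 1: an exact identity.** Fix $k$, and write $x=x_k$, $f=f_k$ and $W_k=E_kW$. Let

$$v=Wx-fW_kx-f(x^{\mathrm T}G_kW_kx)x.$$

By (A.2),

$$Gv=GWx-fG_kW_kx=[G,W]x+(W-W_k)Gx+f[W_k,G_k]x.$$

Put $e_1=\|[G,W]x\|$, $e_2=\|(W-W_k)Gx\|$ and $e_3=\|[W_k,G_k]x\|$. Let $\mu=-\Im f=\eta\|Gx\|^2$.

The vector $W_kx$ is real, so it cancels from the imaginary part of $\bar fv$. When $x\ne0$, we therefore have $\Im(\bar fv)=\mu(W-c)x$ for some real $c$. Since $G^*G$ is a real matrix, $\|G\,\Im(\bar fv)\|\le|f|\,\|Gv\|$. Define

$$r_k(\lambda)=\eta\min_{c\in\mathbb R}\|G(W-c)x\|^2.$$

We have shown the first of the bounds

$$\mu^2r_k\le\eta|f|^2(e_1+e_2+|f|e_3)^2,\qquad r_k\le2b^2\mu+2\eta e_1^2.\tag{A.4}$$

The second follows by taking $c=0$.

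**Step 2: integration over $\lambda$.** Let $M=T^2$. Call $\lambda$ good if $\|x\|^2\le M$, $|f|\le M$ and $\mu\ge1/M$. At good points, (A.4) gives $r_k\le3M^6\eta(e_1^2+e_2^2+e_3^2)$.

For the other points, note that $\mu\le|f|$ and $\int_{\mathbb R}\mu\,d\lambda=\pi\|x\|^2$. Lemma 1 and (A.1) yield

$$E\int_0^{T+1}\mu\,\mathbb I_{\{\text{not good}\}}\,d\lambda\le\pi E\bigl[\|x\|^2\mathbb I_{\{\|x\|^2>M\}}\bigr]+\int_0^{T+1}\frac{E|f|^2+1}{M}d\lambda\le\frac CT.$$

It remains to bound $e_1$, $e_2$ and $e_3$. Write $W_{il}=u_i^{\mathrm T}Wu_l$, $g_i=(\ell_i-z)^{-1}$ and $\delta_{il}=\min\{1,(\ell_i-\ell_l)^2/\eta^2\}$. A residue calculation gives

$$\eta\int_{\mathbb R}|g_i-g_l|^2d\lambda=\frac{2\pi(\ell_i-\ell_l)^2}{(\ell_i-\ell_l)^2+4\eta^2}\le2\pi\delta_{il}.\tag{A.5}$$

Since $\sum_iW_{il}^2\le b^2$ and $E\,\mathrm{tr}S^2\le CN$, the Cauchy–Schwarz inequality gives

$$N^{-1}E\sum_{i,l}W_{il}^2\ell_l\delta_{il}\le C\,\mathcal E_\eta(W)^{1/2}.\tag{A.6}$$

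For $e_1$, we have $\sum_ke_1^2=\|[G,W]S^{1/2}\|_F^2$. By (A.5) and (A.6), $N^{-1}\sum_kE\int\eta e_1^2\,d\lambda\le C\mathcal E_\eta(W)^{1/2}$.

For $e_2$, let $h$ be a real vector and let $\lambda$ be good. Hölder's inequality gives

$$\sum_i(u_i^{\mathrm T}x)^2|g_i|^{1/2}\le\|x\|^{3/2}(\mu/\eta)^{1/4}\le M\eta^{-1/4}.$$

Hence $|h^{\mathrm T}Gx|^2\le M\eta^{-1/4}\sum_i(u_i^{\mathrm T}h)^2|g_i|^{3/2}$. Now $\int_{\mathbb R}|g_i|^{3/2}d\lambda=C\eta^{-1/2}$. Summing over the rows $h$ of $W-W_k$, we get

$$\int_{\text{good}}\eta e_2^2\,d\lambda\le CM\eta^{1/4}\|W-W_k\|_F^2.$$

For $e_3$, the matrix $[W_k,G_k]=E_k[W,G_k]$ is independent of $x$. Also $G-G_k$ has rank at most one and norm at most $2/\eta$. By (A.1) and Jensen's inequality,

$$Ee_3^2\le KN^{-1}E(\|[W,G]\|_F+4b/\eta)^2.$$

Hence $E\int_0^{T+1}\eta e_3^2\,d\lambda\le C\mathcal E_\eta(W)+CT/(N\eta)$.

Since $\mathcal E_\eta(W)\le C$, these bounds show that, for $N\ge N_0$,

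$$\frac1N\sum_kE\int_0^{T+1}r_k\,d\lambda\le CT^{14}\bigl\{\mathcal E_\eta(W)^{1/2}+\eta^{1/4}\mathcal I(W)\bigr\}+\frac CT.\tag{A.7}$$

**Step 3: passage to the windows.** For $\tau\le j\eta\le T$, let $\psi_j(\ell)=w_j(\ell)\ell^{-1/2}$. Then

$$(W-c)\xi_{jk}=\psi_j(S)(W-c)x_k+[W,\psi_j(S)]x_k.$$

For $\lambda\in[j\eta,(j+1)\eta]$, we have $\psi_j(\ell)^2\le10\eta^2\tau^{-1}|\ell-z|^{-2}$. Therefore

$$\min_c\|\psi_j(S)(W-c)x_k\|^2\le\frac{10}\tau\int_{j\eta}^{(j+1)\eta}r_k\,d\lambda,$$

and the sum of these terms is controlled by (A.7).

Each $\psi_j$ is bounded by $C\tau^{-1/2}$ and has Lipschitz constant at most $C\tau^{-1/2}\eta^{-1}$. At most two of them are nonzero at any point. Hence

$$\sum_{j,k}\|[W,\psi_j(S)]x_k\|^2=\sum_{i,l}W_{il}^2\ell_l\sum_j\{\psi_j(\ell_i)-\psi_j(\ell_l)\}^2\le\frac C\tau\sum_{i,l}W_{il}^2\ell_l\delta_{il},$$

which is controlled by (A.6).

Finally, for $j\eta>T$ take $c=0$. These windows contribute at most $b^2\#\{i:\ell_i>T-1\}\le C\,\mathrm{tr}S/T$. This proves Theorem 1. □

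### A.2 Proof of Theorem 2

We begin with the accuracy of the reserved batches.

**Lemma 2.** *Let $Q$ be $F_J$ or $\nabla_J$. For fixed $\Theta\in\mathcal T_p$ and $\Pi\ge0$,*

$$\bigl(E\,|\mathrm{tr}\,[\Pi\{\widehat Q^{(t)}(\Theta)-Q(\Theta,\Sigma)\}]|^2\bigr)^{1/2}\le\sigma_{J,N}\,\mathrm{tr}\,\Pi,$$

*where the constant $C_J$ in $\sigma_{J,N}$ depends only on the polynomials, $K$ and the interval.*

*Proof.* It suffices to treat one monomial and $\Pi=vv^{\mathrm T}$. For a block covariance matrix $\widehat\Sigma$ and unit vectors $u,w$, (A2) gives

$$E\{u^{\mathrm T}(\widehat\Sigma-\Sigma)w\}^2\le K^2/m,\qquad E\|\widehat\Sigma w\|^2\le K^2(1+p/m).$$

Replace the block matrices by $\Sigma$ one at a time, from the left. By independence, each difference has mean square at most $C_Jm^{-1}(1+p/m)^{r}$. Since $p/m\le C\log N$, the claim follows. □

We next recall some facts about barycenters. On Hermitian matrices, put $d(\Theta,\Theta')=\|D(\Theta,\Theta')\|_F$. This is either the Euclidean distance or the affine-invariant distance between $e^\Theta$ and $e^{\Theta'}$. In both cases, it is a complete metric of nonpositive curvature and is invariant under unitary conjugation. Moreover, $\mathcal T_p$ is closed and convex, and

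$$\|\Theta-\Theta'\|_F\le d(\Theta,\Theta')\le C\|\Theta-\Theta'\|_F\tag{A.8}$$

for spectra in $[\theta_0,\theta_1]$ (Bhatia, 2007, Chapter 6).

The barycenter $\bar X$ of a bounded random matrix $X$ is the unique minimizer of $\Theta\mapsto E\,d^2(X,\Theta)$. It lies in every closed convex set that carries $X$, and it satisfies

$$E\,D(\bar X,X)=0,\qquad E\,d^2(X,\Theta)\ge E\,d^2(X,\bar X)+d^2(\bar X,\Theta),\qquad d(\bar X,\bar Y)\le E\,d(X,Y).\tag{A.9}$$

See Karcher (1977) and Sturm (2003, Sections 4 and 6). In the convex case, $\bar X$ is simply $EX$.

**Lemma 3.** *Let $\Theta,\Theta'\in\mathcal T_p$, let $X$ be random in $\mathcal T_p$, and let $H$ be a fixed Hermitian matrix. Then:*

(a) $|L(\Theta)-L(\Theta')|\le Cp^{-1/2}\|\Theta-\Theta'\|_F$.

(b) $L(\Theta)-L(\Theta')\le p^{-1}\mathrm{tr}\,[\nabla(\Theta)(\Theta-\Theta')]+Cp^{-1/2}\|[\Theta,\Theta']\|_F$.

(c) $L(\bar X)\le EL(X)$ and $\|[\bar X,H]\|_F^2\le CE\|[X,H]\|_F^2$.

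(d) $\min_c\|(\bar X-c)H\|_F^2\le CE\min_c\|(X-c)H\|_F^2$.

*Proof.* Part (a) follows from (2.2), (A.8) and the boundedness of $\nabla$.

For (b), only the geodesic case needs an argument. The power series of $e^{-\Theta/2}e^{\Theta'}e^{-\Theta/2}$ and $e^{\Theta'-\Theta}$ agree for commuting variables. A word of length $s$ can be ordered by at most $s^2$ adjacent transpositions, each changing it by at most $C^s\|[\Theta,\Theta']\|_F$ in Frobenius norm. In each series, the absolute coefficients of degree $s$ sum to at most $2^s/s!$. Thus the two matrices differ by at most $C\|[\Theta,\Theta']\|_F$. The logarithm is Lipschitz in Frobenius norm on matrices bounded away from zero, so the same bound holds for $D(\Theta,\Theta')-(\Theta'-\Theta)$. Now apply (2.2).

The first claim in (c) follows from (2.2) and the first identity in (A.9). For the second, let $U=e^{itH}$. By (A.8) and (A.9),

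$$\|U\bar XU^*-\bar X\|_F\le CE\|UXU^*-X\|_F.$$

Divide by $t$ and let $t\downarrow0$.

For (d), let $\Gamma$ be an independent GUE matrix, normalized so that $E[\Gamma Y\Gamma]=(\mathrm{tr}\,Y)I_p$. For Hermitian $Y$,

$$E_\Gamma\|[Y,H\Gamma H]\|_F^2=2\,\mathrm{tr}(H^2)\,\mathrm{tr}(Y^2H^2)-2\{\mathrm{tr}(YH^2)\}^2=2\,\mathrm{tr}(H^2)\min_c\|(Y-c)H\|_F^2.$$

Apply (c) to $H\Gamma H$ and average over $\Gamma$. □

We now replace the oracle by a matrix to which Theorem 1 applies. Since $L^*$ is nondecreasing in $\tau$, we may assume $\tau\le1$. Let $\chi$ equal $1$ on $[0,\tau/2]$, equal $0$ on $[\tau,\infty)$, and be linear in between. Put $\epsilon_i=2^{-24^i}$. Fix an integer $R\ge2^{30}$ with $\epsilon_R\le\tau^2/(8R)$, and let $\omega\le\epsilon_{2R}$. In what follows, $\mathcal E_\eta$ and $\mathcal I$ refer to the $n$ observations that form $S'$.

**Lemma 4.** *For all large $N$ and every distribution in $\mathcal P_N$, there are a nonrandom $\eta\in\{\epsilon_i^8:R\le i<2R\}$ and a $\mathcal T_p$-valued function $W$ of $y_1,\dots,y_n$ such that*

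$$EL(W)\le EL^*(\omega,\tau)+\frac C{\sqrt R},\qquad\mathcal E_\eta(W)+\eta^{1/4}\mathcal I(W)\le\frac CR,\qquad E\min_c\|(W-c)\chi(S')\|_F^2\le\frac{Cp}R.$$

*Proof.* Choose a minimizer $A$ in (2.3) as a Borel function of $S$. For $B\subset\{1,\dots,N\}$, let $Z_B$ be the barycenter of the conditional law of $A$ given $(y_k)_{k\notin B}$. By exchangeability, $p^{-1}E\,d^2(A,Z_B)$ depends only on $|B|$. Denote it by $V(|B|)$, so that $0\le V\le C$. By (A.8) and (A.9),

$$p^{-1}E\|Z_B-Z_{B'}\|_F^2\le V(|B'|)-V(|B|)\qquad\text{for }B\subset B'.\tag{A.10}$$

In particular, $V$ is nondecreasing. With $b_i=\lfloor\epsilon_iN\rfloor$, there is therefore an $i\in[R,2R)$ such that

$$V(b_i)-V(b_{i+1})\le C/R.\tag{A.11}$$

Put $\eta=\epsilon_i^8$, so that $\epsilon_{i+1}=\eta^3$. Let $B_0$ consist of the last $b_{i+1}$ indices. By (3.2), it contains all the reserved indices when $N$ is large. Put $Z=Z_{B_0}$ and $S_0=\sum_{k\notin B_0}x_kx_k^{\mathrm T}$. By (A.1), both $E\|S-S_0\|_F^2$ and $E\|S'-S_0\|_F^2$ are at most $Cp\eta^3$.

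Apply Lemma 3(c) conditionally, with $H=S_0$. Since $\omega\le\eta^3$, we obtain

$$EL(Z)\le EL^*(\omega,\tau),\qquad E\|[Z,S']\|_F^2\le Cp\eta^3.$$

The second bound gives $\mathcal E_\eta(Z)\le C\eta$.

Moreover, $(A-c)\chi(S)=0$ for some $c\in[\theta_0,\theta_1]$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant. So Lemma 3(d), with $H=\chi(S_0)$, gives

$$E\min_c\|(Z-c)\chi(S')\|_F^2\le Cp\eta^3/\tau^2\le Cp/R.$$

Here every minimizing $c$ can be taken in $[\theta_0,\theta_1]$.

It remains to reduce the sensitivity. Let $W$ be the average of $E[Z\mid y_k,\ k\notin B]$ over all $B\subset\{1,\dots,n\}$ with $|B|=b_i-b_{i+1}$. Then $W\in\mathcal T_p$. Each of these conditional expectations is at least as close to $Z$ in mean square as $Z_{B\cup B_0}$ is. Hence (A.10) and (A.11) give

$$E\|W-Z\|_F^2\le Cp/R.$$

This transfers the bounds on the loss, on $\mathcal E_\eta$ and on the small eigenvalues from $Z$ to $W$, using Lemma 3(a) for the loss.

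Finally, let $Z=\sum_\Lambda Z^{(\Lambda)}$ be the orthogonal Hoeffding decomposition over subsets $\Lambda\subset\{1,\dots,n\}$. Then $W=\sum_\Lambda\pi_\Lambda Z^{(\Lambda)}$, where $\pi_\Lambda$ is the proportion of the sets $B$ that miss $\Lambda$. For large $N$, we have $\pi_\Lambda\le(1-\epsilon_i/2)^{|\Lambda|}$. Thus

$$\mathcal I(W)=n^{-1}\sum_\Lambda|\Lambda|\,\pi_\Lambda^2\,E\|Z^{(\Lambda)}\|_F^2\le C/\epsilon_i,$$

and $\eta^{1/4}\mathcal I(W)\le C\epsilon_i\le C/R$. □

We can now complete the proof. For large $N$, the width $\eta$ of Lemma 4 is one of those used in step [1]. For its matrices $\Pi_\alpha$, put

$$c_\alpha=\frac{\mathrm{tr}(W\Pi_\alpha)}{\mathrm{tr}\,\Pi_\alpha}\in[\theta_0,\theta_1],\qquad e^2=\frac1p\sum_\alpha\mathrm{tr}\,[(W-c_\alpha)^2\Pi_\alpha].$$

Each $c_\alpha$ minimizes its own term. The windows with $j\eta<\tau/4$ sum to at most $\chi(S')^2$, so Lemma 4 bounds their contribution to $Ee^2$ by $C/R$. For the other windows, apply Theorem 1 to the $n$ vectors $\sqrt{n/N}\,y_k$, with $2K$ in place of $K$, threshold $\tau/4$ and $T=R^{1/30}$. This gives

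$$Ee^2\le C\tau^{-1}R^{-1/30}.\tag{A.12}$$

Let $\mathcal V$ be the block row matrix $(\Pi_\alpha^{1/2})_\alpha$, and let $\Delta_a=\mathrm{diag}(a_\alpha I_p)$. Then $\mathcal V\mathcal V^{\mathrm T}=I_p$ and $\Theta(a)=\mathcal V\Delta_a\mathcal V^{\mathrm T}$. The matrix $Y=W\mathcal V-\mathcal V\Delta_c$ has $\|Y\|_F=e\sqrt p$, and

$$W-\Theta(c)=Y\mathcal V^{\mathrm T},\qquad[W,\Theta(a)]=Y\Delta_a\mathcal V^{\mathrm T}-\mathcal V\Delta_aY^{\mathrm T}.$$

So $W$ is close to one member of the family (3.1), and it nearly commutes with all of them.

Put $m_\alpha=p^{-1}\mathrm{tr}\,\Pi_\alpha$, so that $\sum_\alpha m_\alpha=1$, and let $g_\alpha^{(t)}=\mathrm{tr}\,[\Pi_\alpha\nabla(\Theta_t)]/\mathrm{tr}\,\Pi_\alpha$. Lemma 3(b) yields

$$L(\Theta_t)-L(W)\le\sum_\alpha m_\alpha g_\alpha^{(t)}(a_\alpha^{(t)}-c_\alpha)+Ce.\tag{A.13}$$

Projection onto $[\theta_0,\theta_1]$ does not increase the distance to $c_\alpha$. Expanding $(a_\alpha^{(t)}-J^{-1/2}\hat g_\alpha^{(t)}-c_\alpha)^2$ and summing over $t$ gives

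$$\sum_{t\le J}\hat g_\alpha^{(t)}(a_\alpha^{(t)}-c_\alpha)\le\frac{\sqrt J}2(\theta_1-\theta_0)^2+\frac1{2\sqrt J}\sum_{t\le J}(\hat g_\alpha^{(t)})^2.$$

Batch $t$ is independent of $\Theta_t$ and the $\Pi_\alpha$. By Lemma 2, the conditional root mean square of $\hat g_\alpha^{(t)}-g_\alpha^{(t)}$ is at most $J^{-1}+\sigma_{J,N}$. Also $|g_\alpha^{(t)}|\le C$. Averaging (A.13) over $t$, we obtain

$$E\min_tL(\Theta_t)\le EL(W)+C\,Ee+C(J^{-1/2}+\sigma_{J,N}).$$

By Lemma 2 with $\Pi=I_p/p$, the selection in step [3] costs at most $2(J^{-1}+J^2\sigma_{J,N})$ in expectation. Combining this with (3.2), (A.12) and Lemma 4, we find that, for all $\omega\le\epsilon_{2R}$,

$$\limsup_{N\to\infty}\sup_{\mathcal P_N}\{EL(\widehat\Theta)-EL^*(\omega,\tau)\}\le C\tau^{-1/2}R^{-1/60}.$$

Since $R$ can be taken arbitrarily large, Theorem 2 follows. □

### A.3 Proof of Corollary 1

Suppose that $\Theta\in\mathcal T_p$ commutes with $S$ and is scalar on its null space. Resetting it on the eigenspaces with $0<\ell_i\le\tau$ makes it feasible in (2.3). By Lemma 3(a),

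$$L^*(0,\tau)\le L(\Theta)+C\nu_\tau^{1/2}.\tag{A.14}$$

In view of Theorem 2 and (A4), it remains to remove the restriction to a compact interval.

For $L_F$, the best coefficient of an eigenprojection $P$ of $\Omega$ is $\mathrm{tr}(P\Sigma)/\mathrm{tr}(P\Sigma^2)$. This lies in $[K^{-1},K]$.

For the losses in (4.1), the infimum is attained, because $\psi$ diverges at $0$ and $\infty$. Let $a$ be an eigenvalue of a minimizer $\Omega$, with eigenprojection $P$. Stationarity in $a$ gives $\mathrm{tr}\,[P\tilde\psi(\Omega^{1/2}\Sigma\Omega^{1/2})]=0$. In each of the four cases, $\tilde\psi$ is operator monotone, strictly increasing, and zero at $1$. Since $\Omega/K\le\Omega^{1/2}\Sigma\Omega^{1/2}\le K\Omega$, we get $\tilde\psi(a/K)\le0\le\tilde\psi(Ka)$. Hence again $a\in[K^{-1},K]$.

For $L_Q$, take a positive semidefinite minimizer with eigenvalues $a_i$. Its loss is at most $L_Q(0)=1$, so $\sum_ia_i^2\le4K^2p$. Truncate its eigenvalues at a level $s\ge1$. The gradient at the truncated matrix has norm at most $C_Ks$. By convexity, the loss therefore rises by at most $C_Ks\,p^{-1}\sum_i(a_i-s)_+$. Since

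$$\int_1^\infty p^{-1}\sum_i(a_i-s)_+\,ds\le2K^2,$$

for each $\beta>1$ there is an $s\in[1,\beta]$ for which this rise is at most $C_K/\log\beta$. Write $L_\beta^*$ for the benchmark with interval $[0,\beta]$. Then (A.14) gives

$$L_\beta^*(0,\tau)\le L^{or}+C_K/\log\beta+C_\beta\nu_\tau^{1/2}.$$

By Theorem 2 and a diagonal argument, we can choose $\beta_N\to\infty$ so slowly that, for large $N$, the estimator for $[0,\beta_N]$ has risk at most $EL_{\beta_N}^*(0,1/\beta_N)+1/\beta_N$, uniformly on $\mathcal P_N$. For fixed $\beta$ and $\tau$, this benchmark is eventually at most $L_\beta^*(0,\tau)$. Let $N\to\infty$, then $\tau\downarrow0$, and then $\beta\to\infty$. □

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $H=\tau(S+\tau)^{-1}$, and let $H_k\ge H$ be its version without $x_k$. With $q_k=y_k^{\mathrm T}H_ky_k/(N\tau)$, the Sherman–Morrison formula gives

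$$(p-N)_++p\nu_\tau/2\le\mathrm{tr}H=p-N+\sum_k(1+q_k)^{-1}.$$

Distinguishing whether or not $\mathrm{tr}H<\sqrt\tau N$, we obtain

$$p\nu_\tau/2\le\sqrt\tau N+\sum_k(1+q_k)^{-1}\mathbb I_{\{\mathrm{tr}H_k\ge\sqrt\tau N\}}.$$

The $k$th summand is at most $\tau^{1/4}$ unless $y_k^{\mathrm T}H_ky_k\le\tau^{1/4}\mathrm{tr}H_k$. Since $H_k$ is independent of $y_k$, (2.1) implies (A4).

Now let $H$ be any matrix allowed in (2.1). If $y_1^{\mathrm T}Hy_1\le t\,\mathrm{tr}H$, then the eigenvectors $v$ of $H$ with $(v^{\mathrm T}y_1)^2\le2t$ carry at least half of $\mathrm{tr}H$. By Markov's inequality, this has probability at most $2\sup_v\Pr\{(v^{\mathrm T}y_1)^2\le2t\}$. That proves (2.1) for bounded densities. For independent coordinates, $y_1^{\mathrm T}Hy_1$ has mean at least $\mathrm{tr}H/K$ and variance at most $C\,\mathrm{tr}H$, so Chebyshev's inequality applies. □

*Proof of Proposition 2.* Let $\Delta$ be an $N\times N$ diagonal matrix with i.i.d. entries uniform on $\{1/2,3/2\}$. Let $X$ be an independent $N\times N$ standard normal matrix.

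In the first model, the data matrix is $\Delta^{1/2}X$. Its rows are i.i.d. normal scale mixtures with $\Sigma=I_p$, and $L^{or}=0$.

In the second model, the data matrix is $X\Delta^{1/2}O^{\mathrm T}$, where $O$ is an independent Haar orthogonal matrix. Given $(\Delta,O)$, its rows are i.i.d. normal with $\Sigma=O\Delta O^{\mathrm T}$. Here $EL^{or}\le EL(\tfrac45I_p)=1/5$.

In both models, the law of $S$ is orthogonally invariant. The eigenvalues are those of $X^{\mathrm T}\Delta X/N$ and $X\Delta X^{\mathrm T}/N$, respectively. Hence $S$ has the same law in the two models.

Let $\delta^2=p^{-1}E\|\Omega(S)-I_p\|_F^2$, which is the excess risk in the first model. If $\delta\ge1/30$, we are done. Otherwise, note that $\|\Sigma\|\le3/2$ and $L(I_p)=1/4$ in the second model. By the triangle inequality, the risk there is at least $(1/2-3\delta/2)^2\ge1/5+1/400$. Some value of $(\Delta,O)$ therefore gives excess risk at least $1/400$. □
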